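# ASYMPTOTICALLY UNIFORM SAMPLING OF THE REAL ZEROS OF GAUSSIAN POLYNOMIAL SYSTEMS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $n$ independent real Kostlan forms of a fixed common degree $d\ge2$ has about $2d^{n/2}$ isolated zeros on the $n$-dimensional sphere. We prove that a local search with a random acceptance test samples these zeros in polynomial time. With probability tending to one as $n\to\infty$, the system is such that the distribution of the zero found is within $o(1)$ of the uniform distribution in total variation.

## 1 Introduction

We are concerned with the real solutions of

$$f(x)=0,\qquad x\in\mathbb S=\{x\in R^{n+1}:\|x\|=1\},$$

where $f:R^{n+1}\to R^n$. ABS algorithms [1] treat the equations of a system one after another. In [12], Lukšan and Spedicato added an Armijo test on the merit function $\frac12\|f\|^2$ to every minor iteration of such an algorithm. Their convergence proof needs a bounded inverse Jacobian on a whole level set, so that each component of this set contains one zero only. Without that hypothesis, they assess robustness by counting the test problems solved.

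Two questions remain when the hypothesis is dropped. Can a method that moves by small steps and tests a merit function solve most real systems? If a system has many zeros, which of them can such a method reach? We study these questions under the following assumptions.

**A1:** The components $f_i$ are homogeneous polynomials of the same degree $d\ge2$, which is fixed as $n\to\infty$.

**A2:** The system has the Kostlan distribution, i.e.

$$f_i(x)=\sum_{|\alpha|=d}(d!/\alpha!)^{1/2}a_{i\alpha}x^\alpha$$

with independent standard normal $a_{i\alpha}$. Thus $E f_i(x)f_i(x')=\langle x,x'\rangle^d$.

The zero set $\mathcal Z(f)\subset\mathbb S$ has expected cardinality $2d^{n/2}$ [15]. The variance of $|\mathcal Z(f)|/d^{n/2}$ tends to zero [19], so that

$$|\mathcal Z(f)|/(2d^{n/2})\to1\quad\text{in probability}.\tag{1}$$

A point $x_0$ is an *approximate zero with associated zero* $x^*$ if the Newton iterates on the sphere satisfy $\|x_i-x^*\|\le2^{1-2^i}\|x_0-x^*\|$ for all $i$.

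The computation of one approximate zero is the subject of Smale's 17th problem [16]. The complex case is solved (see [5], [10]), and the homotopy of Beltrán and Pardo [5] returns all complex zeros with equal probability. That argument does not apply to real zeros, which collide and disappear along a homotopy. For real systems of bounded degree, Montanari and Subag [14] find one zero in polynomial time provided that about $\sqrt{n\log n}$ equations are omitted (see also [18]). They make no assertion about its distribution. Markov chains for exploring real varieties are proposed in [9].

We prove that, under A1–A2, almost all real zeros of the square system can be reached in polynomial time, and with asymptotically equal probabilities. More precisely, let $P_f(x^*)$ be the probability, for fixed $f$, that Algorithm 1 below returns an approximate zero with associated zero $x^*$. Theorem 1 states that

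$$\sum_{x^*\in\mathcal Z(f)}\Big|P_f(x^*)-\frac1{|\mathcal Z(f)|}\Big|\to0\quad\text{in probability}.\tag{2}$$

Several known ideas are used. The algorithm is a form of simulated tempering [13]. We use planting [2], a martingale of weights as in localization schemes [6], and the fact that a slowly mixing chain is still locally stationary [4], [11]. Lemma 9 is a kind of weak Poincaré inequality; such inequalities were applied to spherical spin glasses in [8]. The transport of a resolvent by a matrix Brownian motion is familiar from random matrix theory (see [17]). The main new step is Lemma 4. It shows that motion in the approximate null space of the Jacobian turns this space so quickly that it cannot stay aligned with a slowly varying vector.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $dx$ the uniform probability on $\mathbb S$. Positive constants $C,c$ depend only on $d$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in the parameters considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We call $f$ *tame* if $\|(a_{i\alpha})\|\le n^{d+1}$. This holds w.o.p., and it bounds the first four derivatives of $f$ on $\mathbb S$ by $n^C$.

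## 2 An algorithm with a random acceptance test

Let $\sqrt d\,A(x)$ be the Jacobian of $f$ restricted to $x^\perp$. For fixed $x$, $A(x)$ is a standard Gaussian $n\times n$ matrix. Put

$$\Delta(x)=\frac{|\det A(x)|}{E|\det A(x)|},\qquad E|\det A(x)|=2^{n/2}\,\frac{\Gamma((n+1)/2)}{\Gamma(1/2)}.$$

From the partial merit functions $F_k=\frac12(f_1^2+\dots+f_k^2)$ we form the weights

$$g_{k,\sigma}=\sigma^{-k}\exp\big(-(\sigma^{-2}-1)F_k\big),\qquad g_\sigma=g_{n,\sigma}.$$

The algorithm has three integer parameters $\kappa_1,\kappa_2,\kappa_3$. Let $\sigma_j=n^{-0.34}e^{-j/n}$, $J=\lceil\kappa_1n\log n\rceil$ and

$$\pi(x)=1+n^{-3}\Big(\sum_{k=1}^{n-1}g_{k,\sigma_0}(x)+\sum_{j=0}^Jg_{\sigma_j}(x)\Big).\tag{3}$$

The first sum introduces the equations one at a time, and the second reduces their tolerance.

**Algorithm 1**

At most $n^5$ independent cycles of the following form are performed. If none returns a point, failure is reported.

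1. Draw $y$ uniformly from $\mathbb S$.

2. Draw a standard normal vector $z\in R^{n+1}$ and set
$$y'=(y+n^{-\kappa_2}z)/\|y+n^{-\kappa_2}z\|.$$

3. Replace $y$ by $y'$ with probability $\frac12\min(1,\pi(y')/\pi(y))$.

4. Go to 2, unless steps 2–3 have been executed $n^{\kappa_3}$ times in this cycle.

5. With probability $n^{-4}\min(\Delta(y),n)\,g_{\sigma_J}(y)/\pi(y)$, return $y$ and stop. Otherwise the cycle ends.

We count real arithmetic operations, comparisons, elementary functions and random draws at unit cost. The Jacobian is needed in step 5 only. Algorithm 1 does not belong to the ABS class; a regularized ABS projector appears only in its analysis.

The measure $g_{k,\sigma}(x)\,dx\,dP(f)$, where $P$ is the law of $f$, is a probability. We call it the *planted law*. Under it, $x$ is uniform and $f_1(x),\dots,f_k(x)$ are independent $N(0,\sigma^2)$. The remaining Taylor coefficients of $v\mapsto f(x+v)$, $v\perp x$, keep their distribution and their independence.

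## 3 Estimates at a typical point

In Sections 3 and 4 we keep the first $k$ equations only and use the planted law with a parameter $\tau$ in place of $\sigma$. We multiply all lengths on $\mathbb S$ by $r=\sqrt{n(d-1)}$ and put $\hat f=r\sqrt{n/d}\,f$. Define $\lambda$, $V$ and $m$ by

$$g_{k,\tau}=\tau^{-k}e^{-V},\qquad V=\frac{\|\hat f\|^2}{2\lambda^3},\qquad m=\lambda+n-k.$$

The entries of $\hat f(x)$ then have variance $(1-\tau^2)\lambda^3$. Fix a sufficiently small $\varepsilon>0$ and put $\lambda_0=(\log n)^{1-\varepsilon/2}$. Two cases will occur.

- *Case I:* $k<n$ and $\frac12n^{0.44}\le\lambda\le n^{0.44}$.
- *Case II:* $k=n$ and $\lambda_0\le\lambda=m\le n^{0.44}$.

We write $X\prec Y$ for $X\le m^{C\varepsilon}Y$, where $C$ does not depend on $\varepsilon$. Let $\ell=2\lceil\log n\log\log n\rceil$. Since $\ell\le m^{1+\varepsilon}$ and $e^{-\ell}$ is negligible, bounds in $L^\ell$ will give bounds w.o.p. A statement for all values of a real parameter $s$ follows from a union bound on a grid of mesh $n^{-C}$, since the quantities involved are $n^C$-Lipschitz in $s$ for tame $f$.

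Derivatives are covariant. Put $D=\nabla\hat f$ and $G(v)=\nabla_vD$. Euler's identity gives

$$G=T+G^0,\qquad G^0(v)=-dr^{-2}\hat fv^T,$$

$$(\nabla^2_{v,z}D)w=T^{(3)}(v,z,w)-r^{-2}\big[(d-1)(\langle v,z\rangle Dw+\langle v,w\rangle Dz)+d\langle z,w\rangle Dv\big].\tag{4}$$

Here $\hat f(x),D,T,T^{(3)}$ are independent, and $D/\sqrt n$ is a standard Gaussian $k\times n$ matrix. We have $T_{iab}=(\tilde T_{iab}+\tilde T_{iba})/\sqrt2$ with independent standard normal $\tilde T_{iab}$. The tensor $T^{(3)}$ is $O(n^{-1/2})$ times a similar symmetrization in three indices. Moreover, w.o.p.,

$$\|G^0(v)\|\le C\lambda^{3/2}n^{-1/2}\|v\|\le Cm^{0.44}\|v\|.\tag{5}$$

We use the contractions $G[M]_i=\sum_{a,b}G_{iab}M_{ab}$ and $G^*[X]_b=\sum_{i,a}G_{iab}X_{ia}$.

On $R^k\oplus x^\perp$ define

$$B=\begin{pmatrix}0&D\\D^T&0\end{pmatrix},\qquad R_s=(B-\mathrm is)^{-1},\qquad P_s=\operatorname{Im}R_s=\frac{s}{B^2+s^2},\qquad N_s=sP_s.$$

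Boldface denotes the same symmetric extension of other $k\times n$ matrices, so that $\nabla_vB=\mathbf G(v)$. Functions of $B^2$ are block diagonal, and we let them act on either summand. Finally, put

$$K=D^T(DD^T+\lambda^2)^{-1},\qquad H=I-KD,\qquad h=\operatorname{div}H-H\nabla V.$$

The matrix $H$ is the tangential block of $N_\lambda$. It is a regularization of the projector in the Huang algorithm of the ABS class. Let $\theta_a\in[0,1]$ and $e_a$ be its eigenvalues and orthonormal eigenvectors, and write $\nabla_a=\nabla_{e_a}$. Every vector field $X$ satisfies

$$\operatorname{div}(HX)-\langle\nabla V,HX\rangle=\langle h,X\rangle+\sum_a\theta_a\langle\nabla_aX,e_a\rangle.\tag{6}$$

**Lemma 1.** *Let $U(s)=s^2\operatorname{tr}(DD^T+s^2)^{-1}$. W.o.p.,*

$$|U(s)/s-1|\le C(m/s+s/n)\quad(m\le s\le n),\qquad \operatorname{tr}N_s\le Cs\quad(s\ge m),$$

$$cm\le\operatorname{tr}H\le Cm,\qquad KK^T\le Cm^{-2}N_m,\qquad K^TK\le Cm^{-2}N_m.$$

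*In particular, $\|K\|\le C/m$, $\|K\|_F^2\le C/m$, and $B$ has at most $Cs$ eigenvalues in $[-s,s]$ for $s\ge m$.*

**Proof.** Let $\lambda\le s\le n$, $A=D/\sqrt n$ and $\eta=s/\sqrt n$. Then $U=\sum u_j$, where $u_j$ are the eigenvalues of $\eta^2(AA^T+\eta^2)^{-1}$. On the space of matrices consider the field $Y=\eta^2(AA^T+\eta^2)^{-1}A$. Differentiation gives $\partial_Yu_j=-2u_j^2(1-u_j)$ and

$$\Xi:=\langle A,Y\rangle-\operatorname{div}Y=\eta^2k-U(U+n-k+\eta^2)+\sum_ju_j(1-u_j).$$

Hence

$$|\partial_Y\Xi|\le2U(2U+n-k+\eta^2+1)\le C(s^2+|\Xi|).$$

Gaussian integration by parts gives $E\Xi^\ell=(\ell-1)E\,\Xi^{\ell-2}\partial_Y\Xi$. Therefore $\|\Xi\|_{L^\ell}\le C(s\sqrt\ell+\ell)$. Since $\sqrt\ell=o(\lambda)$, w.o.p. we have $U\le Cs$ and

$$U(U+n-k+s^2/n)=s^2k/n+O(s\sqrt\ell).$$

This proves the estimate of $U(s)/s$. The trace estimates follow from it and from the identities $\operatorname{tr}N_s=2U(s)+n-k$ and $\operatorname{tr}H=U(\lambda)+n-k$. For $s>n$ the bound on $\operatorname{tr}N_s$ is trivial.

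A singular value $t$ of $D$ corresponds to the singular value $t/(t^2+\lambda^2)$ of $K$. If $n-k<\lambda$, the bounds on $K$ follow from $m<2\lambda$. Otherwise we are in Case I. By [7, Proposition 10.4], the smallest singular value of $A$ is at least $(n-k+1)/(e^2\sqrt n)$, except with probability $e^{-(n-k+1)}$. Then $t\ge cm$, and the bounds follow again. □

In Case II we put $y=m^{-3/2}\hat f$, so that $V=\|y\|^2/2$, and

$$\xi=N_my+m^{3/2}\operatorname{div}K,\qquad \operatorname{div}K=\sum_a(\nabla_aK)^Te_a.$$

**Lemma 2.** *Fix $D$ satisfying the conclusions of Lemma 1. Then $h$ is the sum of a linear function of $T$ and a linear function of $\hat f(x)$. Both have covariance at most $C(m^{-1}+n^{-0.68})N_m$. In Case II the same is true of $\operatorname{div}K$ with the bound $Cm^{-3}N_m$, and of $\xi$ with the bound $CN_m$.*

**Proof.** We have

$$\nabla_vK=HG(v)^T(DD^T+\lambda^2)^{-1}-KG(v)K,\qquad\nabla_vH=-HG(v)^TK^T-KG(v)H.\tag{7}$$

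Since $HD^T=\lambda^2K$, it follows that

$$h=-HG^*[K^T]-KG[H]-\lambda^{-1}K\hat f,\qquad\operatorname{div}K=\lambda^{-2}N_\lambda G[H]-K^TG^*[K^T].\tag{8}$$

The vectors $T[H]$ and $T^*[K^T]$ have covariances at most $2\|H\|_F^2I\le CmI$ and $2\|K\|_F^2I\le Cm^{-1}I$. The vectors

$$G^0[H]=-dr^{-2}(\operatorname{tr}H)\hat f,\qquad G^{0*}[K^T]=-dr^{-2}K\hat f$$

have covariances at most $Cm^2n^{-0.68}I$ and $Cm^{-1}I$, because $\lambda^3\le n^{1.32}$. It remains to substitute in (8) and to use Lemma 1 and $H^2\le N_m$. □

Suppose that $m\le n^{0.68}$. Put $s_0=m^{1+\varepsilon}$, $s_1=m^{1.9}$, and let $Q$ be the tangential block of $N_{s_1}$. We use the cutoff $L=n^{0.8}\le s_1$ in Case I, and the two cutoffs $L=s_1$ and $L=m^{2.1}$ in Case II. Each satisfies $2s_0\le L\le nm^{-0.1}$. With a cutoff we associate the weight

$$W=(B^2+s_0^2)^{-1/2}+L^{-1}I.$$

**Lemma 3.** *The following statements hold w.o.p. If $m>n^{0.68}$, then $\|h\|^2\le Cmn^{-0.68}$. If $m\le n^{0.68}$, then for each cutoff, all $s_0\le s\le L$ and all $a$, the matrix $R=R_s$ satisfies:*

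*(a) $\|W^{-1/2}h\|\prec\sqrt m$, and in Case II $\|W^{-1/2}\xi\|\prec m$.*

*(b) $\|(\nabla_aR)W^{-1/2}\|\prec s^{-1}$ and $\|W^{-1/2}(\nabla_hR)W^{-1/2}\|\prec s^{-1/2}$.*

*(c) $\big\|W^{-1/2}\big(\sum_a\theta_a\nabla^2_{a,a}R-2(\operatorname{tr}H)\,\partial_sR\big)W^{-1/2}\big\|\le Cm^{1-\varepsilon}/s$.*

*(d) In Case II, for $s\ge s_1$ and all unit tangent vectors $z$,*

$$\|\nabla_{(I-Q)h}R\|\prec(m/s_1)^{1/2}s^{-3/2},\qquad\|\nabla_{Qz}R\|\prec s^{-3/2},$$

$$\|\nabla_{(\nabla_aQ)z}R\|+\|\nabla^2_{a,Qz}R\|\prec s_1^{-1/2}s^{-3/2}.$$

**Proof.** Fix $D$ as in Lemma 1. A centered Gaussian vector with covariance $\Sigma$ has $L^\ell$ norm at most $C(\operatorname{tr}\Sigma+\ell\|\Sigma\|)^{1/2}$. With Lemma 2 this proves the first statement.

From now on $m\le n^{0.68}$. Put $Z=RW^{-1/2}$ and $|M|_s=\max(\|M\|,s^{-1/2}\|M\|_F)$. We have $W^{-1}\le(B^2+s_0^2)^{1/2}$ and $W^{-1}\le LI$. Summing over dyadic intervals of the spectrum of $B$, we get

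$$|R|_s\le C/s,\qquad\|Z\|^2\le1/s,\qquad\|Z\|_F^2\le C\log L,\qquad\|ZBZ\|\le1,$$

$$\operatorname{tr}(N_mW^{-1})\le C(ms_0+m^2\log L),\qquad\|N_mW^{-1}\|\le Cs_0.$$

Lemma 2 now gives (a). Since $(I-Q)^2N_m\le m^2(B^2+s_1^2)^{-1}$, it also gives

$$\|h\|\prec1,\qquad\|(I-Q)h\|\prec(m/s_1)^{1/2}\tag{9}$$

in $L^\ell$, separately for the two parts of $h$. We fix $\hat f(x)$ so that (5) holds and its part of $h$ satisfies (9). The derivatives to be estimated are

$$\nabla_vR=-R\mathbf G(v)R,$$

$$\nabla^2_{v,z}R=R\mathbf G(v)R\mathbf G(z)R+R\mathbf G(z)R\mathbf G(v)R-R(\nabla^2_{v,z}B)R.\tag{10}$$

We use three tools.

*Linear expressions.* For fixed matrices $M_1,M_2,M_3$, a fixed vector $v$ and $s\ge m$, we have in $L^\ell$

$$\sup_{\|z\|\le1}\|M_1\mathbf T(M_3z)M_2\|\prec\sqrt s\prod_i|M_i|_s,\qquad|M_1\mathbf T(v)M_2|_s\prec\sqrt s\,|M_1|_s|M_2|_s\|v\|.\tag{11}$$

Indeed, the Sudakov–Fernique inequality bounds the mean of the supremum by $C\sum_i\|M_i\|_F\prod_{j\ne i}\|M_j\|$. The mean of $\|M_1\mathbf T(v)M_2\|_F$ is at most $C\|M_1\|_F\|M_2\|_F\|v\|$. In either case Gaussian concentration adds $C\sqrt\ell$ times the product of the spectral norms. By (5), the bounds (11) also hold for $\mathbf G^0$.

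*Decoupling.* If $\mathcal B$ is bilinear with values in a normed space and $T'$ is an independent copy of $T$, then

$$\|\mathcal B(T,T)-E\mathcal B(T,T)\|_{L^\ell}\le2\|\mathcal B(T,T')\|_{L^\ell}.$$

To see this, apply Jensen's inequality to $\mathcal B(T,T)-\mathcal B(T',T')$ and pass to the variables $(T\pm T')/\sqrt2$. An expression containing $G$ twice can therefore be estimated as if the two occurrences were independent, provided that we add the mean of its part quadratic in $T$.

*Means.* From $ET_{iab}T_{ja'b'}=\delta_{ij}(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})$ we obtain

$$E\,T(MT^*[X])=(\operatorname{tr}M)X+XM,\qquad E\,T(YT[M])=Y^T(M+M^T).\tag{12}$$

For unit vectors $v,z$ we also obtain

$$E\,\mathbf T(v)R\mathbf T(z)=\frac{\mathrm i}{s}\begin{pmatrix}\langle v,z\rangle(U+n-k)I&0\\0&U(\langle v,z\rangle I+zv^T)\end{pmatrix}+O(1/s),\tag{13}$$

where $U=U(s)$ and the error is measured in the spectral norm.

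*Proof of (b).* The first bound is (11) applied to $R\mathbf G(e_a)Z$. The second concerns $Z\mathbf G(h)Z$. The decoupled expression is $\prec s^{-1/2}$ by (9) and (11). By (8) and (12), the mean of the quadratic part of $G(h)$ has norm at most $\|K\|(\operatorname{tr}H+3)\le C$. It contributes $C/s$.

*Proof of (c).* Consider $\sum_a\theta_aZ\mathbf G(e_a)R\mathbf G(e_a)Z$. By (13) and Lemma 1, the mean of its quadratic part equals

$$\mathrm i(\operatorname{tr}H)Z^2+O\Big(\frac ms\Big(\frac ms+\frac sn+\frac1m\Big)\Big).$$

Since $\partial_sR=\mathrm iR^2$ and $s_0\le s\le nm^{-0.1}$, this gives the main term of (c) with an error $O(m^{1-\varepsilon}/s)$.

The decoupled expression is $\sum_a\theta_aM_a\mathbf T(e_a)Z$, where $M_a=Z\mathbf T'(e_a)R$ satisfies $|M_a|_s\prec1/s$. Write $T$ in terms of $\tilde T$ and separate the two blocks of $\mathbf T$. This gives four terms. Each is a product of the block row $(\theta_1M_1,\dots,\theta_nM_n)$, one matrix with independent standard normal entries, and $Z$, restricted to the appropriate blocks. The $|\cdot|_s$ norm of the block row is at most $(\sum\theta_a^2|M_a|_s^2)^{1/2}\prec\sqrt m/s$. The argument for (11) therefore bounds the expression by $\prec\sqrt m/s$.

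The terms containing $G^0$ are $\prec m\cdot m^{0.44}s^{-3/2}\le m^{0.94}/s$. It remains to treat the last term of (10). By (4), $\sum\theta_a\nabla^2_{a,a}D$ consists of three kinds of terms:

- boundedly many Gaussian matrices with independent entries of variance $O(m/n)$, which contribute $\prec\sqrt m/s$;
- an $O(m/n)$ multiple of $D$, which contributes $O(m/n)$ because $\|ZBZ\|\le1$;
- an $O(1/n)$ multiple of $DH$, which contributes $O(m/(ns))$ because $\|DH\|\le\lambda$.

All these errors are $O(m^{1-\varepsilon}/s)$ if $\varepsilon$ is small.

*Proof of (d).* The first bound is proved like the second bound in (b), with $R$ in place of $Z$ and the second estimate in (9). The mean contributes $Cs^{-2}$. The second bound is (11), since $|Q|_s\le C$.

For the third, let $K_1=D^T(DD^T+s_1^2)^{-1}$, so that $|K_1|_{s_1}\le C/s_1$. As in (7),

$$(\nabla_aQ)z=-QG(e_a)^TK_1^Tz-K_1G(e_a)Qz=-QG^*[K_1^Tze_a^T]-K_1G[e_a(Qz)^T].$$

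The first form and (11) give $|\nabla_aQ|_s\le|\nabla_aQ|_{s_1}\prec s_1^{-1/2}$. Hence the decoupled version of $R\mathbf G((\nabla_aQ)z)R$ is $\prec s_1^{-1/2}s^{-3/2}$, uniformly in $z$. The second form and (12) show that the mean contributes $Cs^{-2}$.

Finally, consider (10) with the directions $e_a$ and $Qz$. Its first two terms are $\prec s^{-2}$, by (13) and two applications of (11). Its last term is $\prec n^{-1/2}s^{-3/2}+(ns)^{-1}\le2s^{-2}$, by (4), (11) and $\|RB\|\le1$. □

We call $x$ *good* for $f$ if the conclusions of Lemmas 1 and 3 hold at $x$.

## 4 Almost stationary distributions

Let $f$ be tame, and write $\nu[\cdot]$ for integration with respect to a probability $\nu$ on $\mathbb S$. We call $\nu$ *almost stationary* if the points that are not good have measure at most $n^{-\kappa}$ and

$$\big|\nu[\operatorname{div}X-\langle\nabla V,X\rangle]\big|\le n^{-\kappa}\sup\|X\|\tag{14}$$

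for every smooth vector field $X$.

All fields used below, together with their first derivatives, are bounded by a power of $n$ depending only on $d$. We choose $\kappa=\kappa(d)$ so large that the points that are not good and the right-hand side of (14) contribute $O(n^{-100})$ to the inequalities below. These contributions are omitted from the proofs.

**Lemma 4.** *Let $m\le n^{0.68}$, let $\nu$ be almost stationary, and let $L$ be one of the cutoffs. Let $\varphi(x)\in R^k\oplus x^\perp$ be a smooth field, bounded as above. Put*

$$w=\nu[\langle\varphi,W\varphi\rangle],\qquad\mathcal D=m^{-1}\nu\Big[\sum_a\theta_a\|\nabla_a\varphi\|^2\Big].$$

*Then*

$$w\prec\mathcal D+\frac{\nu[\|\varphi\|^2]}L+\frac1m\int_{s_1}^L\big|\nu[\langle\varphi,(\nabla_hP_s)\varphi\rangle]\big|\,ds+n^{-100},$$

*where the integral is absent if $L\le s_1$.*

**Proof.** Put $\psi(s)=m^{-1}\nu[(\operatorname{tr}H)\langle\varphi,P_s\varphi\rangle]$. Define $X$ by $\langle X,v\rangle=\langle\varphi,(\nabla_vP_s)\varphi\rangle$ and apply (14) to $HX$. By (6),

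$$\nu\Big[\langle\varphi,(\nabla_hP_s)\varphi\rangle+\sum_a\theta_a\langle\varphi,(\nabla^2_{a,a}P_s)\varphi\rangle+2\sum_a\theta_a\langle\nabla_a\varphi,(\nabla_aP_s)\varphi\rangle\Big]=0.$$

By Lemma 3(c), the second term contributes $2m\psi'(s)+O(m^{1-\varepsilon}w/s)$. By Lemma 3(b) and the Cauchy–Schwarz inequality, the third is $\prec m\sqrt{w\mathcal D}/s$. By Lemma 3(b), the first is $\prec s^{-1/2}w$. For $s\le s_1$ this is at most $m^{1-\varepsilon}w/s$.

Denote the integral term of the statement by $\mathcal I$. Since $\psi(L)\le C\nu[\|\varphi\|^2]/L$, integration gives

$$\sup_{s_0\le s\le L}\psi(s)\le C\frac{\nu[\|\varphi\|^2]}L+\mathcal I+C\log L\,\big(m^{-\varepsilon}w+m^{C\varepsilon}\sqrt{w\mathcal D}\big).$$

On the other hand,

$$W\le C\Big(\int_{s_0}^LP_s\,\frac{ds}s+L^{-1}I\Big),$$

so that $w\le C\log L\,\sup\psi+C\nu[\|\varphi\|^2]/L$. We combine the two inequalities. Since $m^{-\varepsilon}\log^2L\to0$, the terms containing $w$ can be absorbed in the left-hand side. □

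**Lemma 5.** *In Case II, every almost stationary $\nu$ satisfies*

$$\iint\langle y(x),y(x')\rangle\langle x,x'\rangle^d\,d\nu(x)\,d\nu(x')\le1.$$

**Proof.** We first show that, for the cutoff $L=m^{2.1}$,

$$\nu[\langle b,Wb\rangle]\prec m^{-2.1}\qquad\text{for every constant unit vector }b\in R^n.\tag{15}$$

Let $s_1\le s\le L$, $u=\langle b,P_sb\rangle$ and $v=Q\nabla u$. Then

$$\langle b,(\nabla_hP_s)b\rangle=\langle(I-Q)h,\nabla u\rangle+\langle h,v\rangle.$$

At good points, Lemma 3(d) shows that the first term is $\prec(m/s_1)^{1/2}s^{-3/2}$. It also shows that $\|v\|\prec s^{-3/2}$ and $\|\nabla_av\|\prec s_1^{-1/2}s^{-3/2}$.

Let $W_1$ be the weight with cutoff $s_1$. Lemma 4 applied to $v$ gives $\nu[\langle v,W_1v\rangle]\prec s_1^{-1}s^{-3}$. By Lemma 3(a), $|\nu[\langle h,v\rangle]|\prec(m/s_1)^{1/2}s^{-3/2}$ as well.

Now apply Lemma 4 to $\varphi=b$ with $L=m^{2.1}$. Here $\mathcal D=0$, and the integral term is $\prec m^{-1/2}s_1^{-1}=m^{-2.4}$. This proves (15).

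Let $\chi(x)=x^{\otimes d}$, which is a unit vector. The double integral in the statement equals $\|\nu[y\chi^T]\|_F^2$. It therefore suffices to show that $\nu[\langle y,\varphi\rangle]\le1$ for $\varphi=M\chi$, where $M$ is any constant matrix with $\|M\|_F=1$. Apply (14) to $X=m^{3/2}K\varphi$. Since $\langle\nabla V,X\rangle=\langle y,(I-N_m)\varphi\rangle$, we get

$$\nu[\langle y,\varphi\rangle]=\nu[\langle\xi,\varphi\rangle]+m^{3/2}\nu[\operatorname{tr}(K\nabla\varphi)].$$

We have $|\langle\xi,\varphi\rangle|\le\|W^{-1/2}\xi\|\,\|W^{1/2}M\|_F$. Lemma 3(a) and (15), applied to the columns of $M$, show that the first term is $\prec m^{-0.05}$.

The vectors $\nabla_a\chi$ are orthogonal and have norm $\sqrt d/r$, so $\|\nabla\varphi\|_F\le C/\sqrt n$. The second term is thus at most $Cm/\sqrt n\le Cn^{-0.06}$. Both terms tend to zero. □

**Lemma 6.** *In Case I, let $\nu$ be almost stationary, let $x'\in\mathbb S$, and put $q(x)=\langle x,x'\rangle$ and $\omega=\nu[q^8]^{1/4}$. Then*

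$$\omega\prec n^{0.2}/m\quad(m\le n^{0.68}),\qquad\omega\le Cn^{0.32}/m\quad(m>n^{0.68}).$$

**Proof.** We may suppose that $\omega\ge1/n$. The field $z=r\nabla q$ satisfies $\|z\|\le1$ and $\nabla z=-qI/r$. Applying (14) and (6) to $H\nabla q^8$, we obtain

$$cm\omega^4\le\nu[(\operatorname{tr}H)q^8]=7\nu[q^6\langle z,Hz\rangle]+r\nu[q^7\langle h,z\rangle].\tag{16}$$

The first term on the right is at most $7\omega^3$. If $m>n^{0.68}$, the second is at most $C(mn^{0.32})^{1/2}\omega^{7/2}$ by Lemma 3, and the claim follows.

Otherwise take $\varphi=q^3z$ in Lemma 4. Then $\nu[\|\varphi\|^2]\le\omega^3$ and $\mathcal D\le Cr^{-2}(\omega^2/m+\omega^4)$. By Lemma 3(a), the last term of (16) is $\prec r\omega^2\sqrt{mw}$. Division by $\omega^4$ gives

$$m\prec\omega^{-1}+\sqrt m+\big(nm/(L\omega)\big)^{1/2}.$$

Since $L=n^{0.8}$, the claim follows. □

**Lemma 7.** *In both cases there is a Markov kernel $\Pi$, depending only on $f_1,\dots,f_k$ and reversible for $g_{k,\tau}\,dx$, such that*

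$$\int(u-\Pi u)^2g_{k,\tau}\,dx\le n^C\int\|\nabla u\|^2g_{k,\tau}\,dx\tag{17}$$

*for every smooth $u$. Under the planted law, w.o.p. $f$ is tame and $\Pi(x,\cdot)$ is almost stationary.*

**Proof.** Let $\Pi_t$ be the diffusion semigroup with generator $\operatorname{div}\nabla-\langle\nabla V,\nabla\rangle$, and let $\mu$ be its invariant probability. Let $\Pi$ be the average of $\Pi_t$ over $1\le t\le1+\Theta$, where $\Theta$ is a large power of $n$. The spectral theorem gives (17).

Let $f$ be tame. By Girsanov's formula, the relative entropy of $\Pi_1(x,\cdot)$ with respect to the heat kernel is at most $\sup\|\nabla V\|^2$. The density of the heat kernel with respect to $\mu$ is at most $\exp(n^C)$. Hence the relative entropy of $\Pi_1(x,\cdot)$ with respect to $\mu$ is at most $n^C$.

This entropy decreases at a rate equal to the relative Fisher information, which is convex. Therefore $\nu=\Pi(x,\cdot)$ satisfies

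$$\nu\big[\|\nabla\log(d\nu/d\mu)\|^2\big]\le n^C/\Theta.$$

Integration by parts gives (14). Finally, $\Pi$ preserves the planted law, so the expected $\nu$-measure of the points that are not good is negligible. Markov's inequality completes the proof. □

## 5 Convergence of the algorithm

Let $u=u_f:\mathbb S\to[0,1]$ be a smooth function depending measurably on $f$, and put

$$\mathcal E(u)=\Big(E\int(u^2+\pi\|\nabla u\|^2)\,dx\Big)^{1/2}.$$

We show that $u$ is small near most zeros if $\mathcal E(u)$ is small. The error terms below do not depend on $u$. The change of length scale in Section 3 affects only powers of $n$. Note that (3) implies

$$g_{k,\sigma_0}\le n^3\pi,\qquad g_\sigma\le en^3\pi\quad(\sigma_J\le\sigma\le\sigma_0).\tag{18}$$

**Lemma 8.** *There is a number $\sigma_*$ with $c\lambda_0^{3/2}\le n\sigma_*\le C\lambda_0^{3/2}$ such that, up to a negligible term,*

$$E\int ug_{\sigma_*}\,dx\le n^C\mathcal E(u).$$

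**Proof.** We use Mehler's kernel

$$\Phi_\rho(a,b)=(1-\rho^2)^{-1/2}\exp\Big(\frac{a^2}2-\frac{(a-\rho b)^2}{2(1-\rho^2)}\Big).$$

If $b,b'$ are jointly standard normal with correlation $\gamma$, its Hermite expansion gives

$$E[\Phi_\rho(a,b)\mid b']=\Phi_{\rho\gamma}(a,b'),\qquad E\,\Phi_\rho(a,b)\Phi_\rho(a',b')=\Phi_{\rho^2\gamma}(a,a').\tag{19}$$

*A martingale of weights.* Let the coefficients of $f^t$ be independent Brownian motions with $f^1=f$. Then $f^t/\sqrt t$ is a Kostlan system. Put $\tau^2=1-t$, and denote the weight $g_{k,\tau}$ of this system by

$$g^t_k=\prod_{i\le k}\Phi_{\sqrt t}(0,f_i^t/\sqrt t).$$

By (19),

$$E[g^t_k\mid f]=g_{k,\sigma},\qquad\sigma^2=1-t^2.\tag{20}$$

We form a sequence $\gamma_0=1,\gamma_1,\dots,\gamma_N$ in two stages. In the first stage, $t$ is fixed by $1-t^2=\sigma_0^2$, and $\gamma_k=g_k^t$ for $k\le n$. In the second stage $k=n$, and each step multiplies $\tau^2$ by $1-\delta$, where $\delta$ is a sufficiently small fixed power of $1/n$. We stop as soon as $\lambda\le2\lambda_0$, and let $\sigma_*$ be the corresponding $\sigma$ in (20).

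The steps of the two stages start in Cases I and II, respectively. The second stage has at most $2\delta^{-1}\log n$ steps. Let $\mathcal F_j$ be generated by the polynomials used in $\gamma_0,\dots,\gamma_j$, and put $\beta_j=\gamma_{j+1}/\gamma_j$. In the two stages,

$$\beta_j=\Phi_{\sqrt t}(0,f^t_{j+1}/\sqrt t)\qquad\text{and}\qquad\beta_j=\prod_{i\le n}\Phi_{-\sqrt\delta}(y_i,\tilde f_i),$$

respectively. Here $y=f^t/\tau$ is the vector of Lemma 5, and $\tilde f$ is the normalized increment, a Kostlan system independent of $\mathcal F_j$. Thus $E[\beta_j\mid\mathcal F_j]=1$. By (19), $E\int\beta_j^2\gamma_j\,dx$ is at most $1/\tau\le n$ in the first stage and at most $2$ in the second.

*Variance of one step.* Let $\Pi_j$ be the kernel of Lemma 7 for $\gamma_j$. Let $\Omega_j$ be the set of points $x$ for which $\nu=\Pi_j(x,\cdot)$ is almost stationary; it is empty if the current system is not tame. We claim that there are deterministic numbers $\epsilon_j$ with

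$$E[(\Pi_j\beta_j)^2\mid\mathcal F_j]\le1+\epsilon_j\ \text{ on }\Omega_j,\qquad\sum_j\epsilon_j\le C\log n.\tag{21}$$

Write $q=\langle x,x'\rangle$. In the first stage, (19) shows that the conditional expectation equals

$$\iint(1-t^2q^{2d})^{-1/2}\,d\nu\,d\nu\le\iint(1+q^4+2^8\tau^{-1}q^8)\,d\nu\,d\nu.$$

The bound $\bar\omega$ on $\omega$ in Lemma 6 is at most $n^{-0.23}$, and $\tau^{-1}\le n^{0.35}$. We can therefore take $\epsilon_j=C\bar\omega^2$. The values of $m$ are spaced by one, so the sum over the first stage is at most

$$\sum_{m\ge n^{0.44}/2}\frac{n^{0.4+C\varepsilon}}{m^2}+C\sum_{m>n^{0.68}}\frac{n^{0.64}}{m^2}=o(1).$$

In the second stage, tameness gives $\|y\|\le n^C$ everywhere. The conditional expectation equals

$$\iint\prod_i\Phi_{\delta q^d}(y_i(x),y_i(x'))\,d\nu\,d\nu=1+\delta\iint\langle y(x),y(x')\rangle q^d\,d\nu\,d\nu+O(n^C\delta^2).$$

By Lemma 5 and the choice of $\delta$, we can take $\epsilon_j=2\delta$. This proves (21).

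*Backward recursion.* Define $\rho_N=1$ and $\rho_j=1_{\Omega_j}\Pi_j(\rho_{j+1}\beta_j)$. The Cauchy–Schwarz inequality gives

$$\rho_j^2\le1_{\Omega_j}(\Pi_j\beta_j)\,\Pi_j(\rho_{j+1}^2\beta_j).$$

Condition first on $\mathcal F_{j+1}$ and then on $\mathcal F_j$. Backward induction and (21) give, at every point,

$$E[\rho_j\mid\mathcal F_j]\le1,\qquad E[\rho_j^2\mid\mathcal F_j]\le\prod_{i\ge j}(1+\epsilon_i)\le n^C.\tag{22}$$

By reversibility and $u\le1$,

$$\int u\rho_{j+1}\gamma_{j+1}\,dx\le\int u\rho_j\gamma_j\,dx+\int_{\mathbb S\setminus\Omega_j}\Pi_j(\rho_{j+1}\beta_j)\gamma_j\,dx+\int(u-\Pi_ju)\rho_{j+1}\beta_j\gamma_j\,dx.$$

The second integral on the right has negligible expectation, by (22) and Lemma 7. By the Cauchy–Schwarz inequality, (17) and (22), the third has expectation at most $n^C(E\int\|\nabla u\|^2\gamma_j\,dx)^{1/2}$. Since $u$ depends on $f$ only, (20) and (18) bound this by $n^C\mathcal E(u)$.

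We sum over the polynomially many steps. By (22), $E\int u\rho_0\,dx\le n^C\mathcal E(u)$. By (20), $E\int u\gamma_N\,dx=E\int ug_{\sigma_*}\,dx$. □

To pass from the tolerance $\sigma_*$ to the zeros, we need two facts about the *tilted law* of $A$, which has density $\Delta$ with respect to the Gaussian law. Under this law,

$$\Pr(\Delta>n)\le Cn^{-1/2},\qquad\Pr(\|A^{-1}\|_F>M\sqrt n)\le12/M^2.\tag{23}$$

For the first, $|\det A|$ is a product of independent $\chi_j$ variables and $(E\chi_j)^2\ge j-\frac12$. Hence $E\Delta^2\le C\sqrt n$ under the Gaussian law.

For the second, let $z$ be an independent standard normal vector. By orthogonal invariance, $\|A^{-1}z\|$ is distributed as $\|z\|/t$, where $t$ is the distance of the first row of $A$ from the span of the others. Under the tilted law, $t$ has density $te^{-t^2/2}$. For fixed $A$, the Paley–Zygmund inequality gives $\|A^{-1}z\|^2\ge\frac12\|A^{-1}\|_F^2$ with probability at least $1/12$. These facts imply the bound.

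**Lemma 9.** *If $\kappa_1\ge2$ is fixed, then*

$$E\int u\,\Delta\,g_{\sigma_J}\,dx\le n^C\mathcal E(u)+o(1).$$

**Proof.** Put $\sigma'=1/(n\log n)$. A dot denotes differentiation with respect to $\log\sigma$.

*From $\sigma_*$ to $\sigma'$.* Form $K$ and $H$ with $k=n$ and the fixed regularization $\lambda=m=\log n/\log\log n$. Put $X=K\hat f$. Then $\nabla_Xf=(I-N_m)f$, and a direct computation gives

$$\frac{\dot g_\sigma+\operatorname{div}(g_\sigma X)}{g_\sigma}=-U(m)+\langle\operatorname{div}K,\hat f\rangle+\sigma^{-2}\langle f,N_mf\rangle+\langle f,(I-N_m)f\rangle.\tag{24}$$

The last two terms are nonnegative. Consider the planted law with $\sigma\le\sigma_*$. The entries of $\hat f(x)$ have variance at most $C\lambda_0^3$. By Lemma 1, w.o.p. $U(m)\le Cm$ and $\langle\hat f,N_m\hat f\rangle\le C\lambda_0^3\ell$.

By Lemma 2, the part of $\langle\operatorname{div}K,\hat f\rangle$ that is linear in $T$ has modulus at most $C(\lambda_0/m)^{3/2}\ell\le m$ w.o.p. By (8), the part containing $G^0$ is $O(\langle\hat f,N_m\hat f\rangle/n)=o(1)$. Thus (24) is at least $-Cm$ w.o.p. Its second moment and that of $\|X\|$ are at most $n^C$.

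For $I(\sigma)=E\int ug_\sigma\,dx$, integration by parts and (18) now give

$$\dot I\ge-CmI-n^C\mathcal E(u)-\text{negligible}.$$

Since $m\log(\sigma_*/\sigma')\le C\log n$, Gronwall's inequality and Lemma 8 yield

$$I(\sigma')\le n^C\mathcal E(u)+\text{negligible}.\tag{25}$$

*From $\sigma'$ to $\sigma_J$.* Let $M=(\log n)^{1/4}$ and $\zeta=\zeta_0(\|D^{-1}\|_F^2/M^2)$. Here $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$.

Take $X=D^{-1}\hat f$. This is the pullback of the radial field of $R^n$, so $\operatorname{div}(\Delta X)=n\Delta$ wherever $D$ is nonsingular. Consequently

$$\Delta\dot g_\sigma+\operatorname{div}(\Delta g_\sigma X)=\|f\|^2\Delta g_\sigma.$$

For $\tilde I(\sigma)=E\int u\zeta\Delta g_\sigma\,dx$ we obtain

$$\dot{\tilde I}=E\int\big(u\zeta\|f\|^2+u\nabla_X\zeta+\zeta\nabla_Xu\big)\Delta g_\sigma\,dx.$$

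Under the probability $\Delta g_\sigma\,dx\,dP$, the matrix $A$ has the tilted law, while $f(x)$ and $T$ are as in the planted law and independent of $A$. The first term is at most $n\sigma^2$.

In the second term, $\nabla_X\zeta=\langle G(X),Y\rangle$, where $Y$ depends only on $D$ and $\|Y\|_F\le CM$. On the support of $\zeta$ we have $E[\|X\|^2\mid D]\le2(Mn\sigma)^2$. Averaging over $T$ bounds its contribution by $CM^2n\sigma$. The contribution of $G^0$ has an additional factor $\sqrt n\,\sigma\le1$.

The third term is at most $n^C\mathcal E(u)$, by the Cauchy–Schwarz inequality, (18) and $E\Delta^2\le C\sqrt n$. Integration in $\log\sigma$ gives

$$\tilde I(\sigma_J)\le\tilde I(\sigma')+CM^2/\log n+n^C\mathcal E(u).$$

By (23), $\tilde I(\sigma')\le nI(\sigma')+o(1)$, and removing $\zeta$ changes $\tilde I(\sigma_J)$ by at most $12/M^2$. The assertion follows from (25). □

**Theorem 1.** *Suppose that A1–A2 hold. The parameters $\kappa_1,\kappa_2,\kappa_3$ can be chosen, depending only on $d$, so that Algorithm 1 performs at most $n^C$ operations and satisfies (2). In particular, it returns an approximate real zero with probability tending to one.*

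**Proof.** The operation count is clear. We first describe the measure $\mu_f=\Delta g_{\sigma_J}\,dx$, whose expected total mass is one.

Call a zero *regular* if $\|A^{-1}\|_F\le n$ there. By the weighted Kac–Rice formula [3, Chapter 6], the expected number of zeros at which $A$ lies in a given orthogonally invariant set is $2d^{n/2}$ times the tilted probability of that set. By (1) and (23), the proportion of regular zeros tends to one in probability.

Let $f$ be tame. By Taylor's formula, the regular zeros are the centers of disjoint balls of radius $n^{-C}$ with three properties. Each ball consists of approximate zeros associated with its center. The mapping $f$ is injective on it. Its image contains a ball of radius $n^{-C'}$ about the origin, where $C'$ depends only on $d$.

Choose $\kappa_1\ge C'+2$. The substitution $x\mapsto f(x)$ shows that each of these balls has $\mu_f$-measure $(1+o(1))/(2d^{n/2})$, uniformly. By (1), their union has measure tending to one in probability. Since $E\mu_f(\mathbb S)=1$, the measure of its complement tends to zero in probability.

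We now compare the algorithm with $\mu_f$. Steps 2–3 define a Markov operator $\mathcal P$ that is self-adjoint and positive semidefinite in $L^2(\pi\,dx)$. At step 5 the point $y$ has distribution $p\,\pi\,dx$, where

$$p=\mathcal P^{n^{\kappa_3}}p_0,\qquad p_0=1/\pi.$$

Thus $0\le p\le1$. The spectral theorem gives

$$\langle p,(I-\mathcal P)p\rangle_\pi\le n^{-\kappa_3},\qquad\bar p:=\int p\,dx=\langle p,p_0\rangle_\pi\ge\Big(\int\pi\,dx\Big)^{-1}.$$

Since $\pi\ge1$ and $E\int\pi\,dx\to1$, we have $\bar p\to1$ in probability.

For tame $f$, the function $\log\pi$ is $n^{2\kappa_1+C}$-Lipschitz. Choose $\kappa_2$ so large that every proposal with $\|z\|\le n$ is accepted with probability at least $1/4$. Let $\Lambda(y)=E_z(p(y')-p(y))^2$, with $y'$ as in step 2. Then

$$E\,1_{\rm tame}\int\Lambda\,\pi\,dx\le8n^{-\kappa_3}+\text{negligible}.\tag{26}$$

The function $\tilde p(y)=E_zp(y')$ is smooth and has mean $\bar p$. Differentiating the Gaussian density, we obtain

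$$(\tilde p-p)^2\le\Lambda,\qquad\|\nabla\tilde p\|^2\le n^{2\kappa_2}\Lambda.$$

Put $u=(\tilde p-\bar p)^2$ for tame $f$, and $u=0$ otherwise. By (26) and the Poincaré inequality on $\mathbb S$, $\mathcal E(u)$ is smaller than any prescribed power of $1/n$ if $\kappa_3$ is large enough. Lemma 9 then gives $\int|\tilde p-\bar p|\,d\mu_f\to0$ in probability.

Let $\mu_f'=\min(\Delta,n)g_{\sigma_J}\,dx$. By (23), the total mass of $\mu_f-\mu'_f$ tends to zero in probability. Since $\mu_f'\le n^4\pi\,dx$, (26) gives $\int|p-\tilde p|\,d\mu_f'\to0$ in probability. Altogether, $p\,\mu_f'-\mu_f$ tends to zero in total variation, in probability.

The point returned by one cycle has the subprobability distribution $n^{-4}p\,\mu_f'$. Hence, with probability tending to one over $f$, one of the $n^5$ cycles succeeds with probability $1-o(1)$, and the distribution of the output is within $o(1)$ of $\mu_f$. The description of $\mu_f$ and (1) now give (2). □

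Theorem 1 is a statement about complexity. The exponents produced by the proof are large and have not been optimized, and no computational experiments are reported. The theorem allows a vanishing proportion of exceptional systems, and a vanishing proportion of zeros of the other systems that may not be reached. Unequal degrees, and degrees growing with $n$, are not covered.
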